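\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=0.7in,footskip=0.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{conj}{Conjecture}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\title{A Hellinger Mrs.\ Gerber's Lemma for Antipodal Bits, and the Limit of the Two-Moment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bX$ be uniform on the hypercube, let $\bY$ be its output through a binary symmetric channel of correlation $\rho$, and let $F$ be a randomized bit generated from $\bX$. When $\E[F|\bX]$ is an odd function, we prove that the Bhattacharyya parameter satisfies $1-Z(F|\bY)^2\le\rho^2(1-Z(F|\bX)^2)$, with equality for every noisy dictator. For such bits this implies both the Hellinger inequality and the randomized form of the Courtade--Kumar inequality, and it extends to other independent binary-input channels. Chen, Gohari and Nair proposed to obtain bounds of this kind from an induction that tracks two moments, and left the maximal solution of their functional inequality undetermined. We show that its low-noise limit is given exactly by the Gaussian isoperimetric function. Consequently, that induction falls short of the Hellinger inequality for every $0<\rho<1$. For balanced bits without symmetry we prove a non-sharp bound that passes this limit at low noise. The sharp bound remains open for them.
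\end{abstract}

\section{Introduction}
Write $\HH^n=\{-1,1\}^n$. Let $\bX$ be uniform on $\HH^n$, and obtain $\bY$ by sending its coordinates through independent binary symmetric channels (BSC) with crossover probability $p=\frac{1-\rho}{2}$, where $\rho\in[0,1]$. A \emph{bit} is a random variable $F\in\{-1,1\}$ with $F\to\bX\to\bY$. It is \emph{balanced} if $\E F=0$, and \emph{antipodal} if
\[
\E[F|\bX=-\bx]=-\E[F|\bX=\bx]\qquad\text{for all }\bx\in\HH^n .
\]
Every antipodal bit is balanced. For an observation $V$, put
\[
Z(F|V)=\E\sqrt{1-\E[F|V]^2}.
\]
When $F$ is balanced, this is the Bhattacharyya parameter of the channel from $F$ to $V$. The balanced case of the Hellinger conjecture \cite{abcjn} is the inequality
\begin{equation}\label{eq:hel}
Z(F|\bY)\ge\sqrt{1-\rho^2}
\end{equation}
for balanced Boolean functions $F=f(\bX)$. The conjecture was posed as a strengthening of the most-informative Boolean function conjecture of Courtade and Kumar \cite{ck}.

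Both problems saw decisive progress in 2026. Proofs of the Courtade--Kumar conjecture were given in \cite{cgj,kt,mb,oai1,ks}. Durcik, Ivanisvili, Roos and Xie \cite{dirx}, building on Kahn and Park \cite{kp}, proved the isoperimetric inequality that arises from \eqref{eq:hel} as $\rho\to1$. The preprint \cite{oai2} proves the Hellinger conjecture with the help of finite arithmetic certificates, and Yu \cite{yu} used its estimates to settle the Li--M\'edard conjecture. Ky \cite{ky} found a short proof of \eqref{eq:hel} for antipodal bits, based on the trace norm.

For Shannon entropy a stronger statement is known. Every balanced bit satisfies
\begin{equation}\label{eq:shannon}
H(F|\bY)\ge H_2\big(p\ast H_2^{-1}(H(F|\bX))\big),
\end{equation}
where $H_2$ is the binary entropy and $\ast$ is binary convolution. This has the form of Mrs.\ Gerber's lemma \cite{wz}: it accounts for the uncertainty that $F$ has before any noise is added, and so it can be iterated. Chen, Gohari and Nair \cite{cgn} reduced \eqref{eq:shannon} to a functional inequality, by differentiating in the noise and running an induction on $n$ that tracks two moments of the posterior. Inequality \eqref{eq:shannon} was then proved in \cite{cgj,oai1}.

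The paper \cite{cgn} also sets up this \emph{two-moment method} for the Hellinger problem, but has no candidate for the maximal solution $\psi_H^*$ of the resulting functional inequality. The sharp outcome of that program would be
\begin{equation}\label{eq:mgl}
1-Z(F|\bY)^2\le\rho^2\big(1-Z(F|\bX)^2\big).
\end{equation}
Equality holds for every noisy dictator, that is, whenever $\E[F|\bX]=cX_i$. For $n=1$, \eqref{eq:mgl} is familiar from polar coding \cite{ku}. For general $n$, the Boolean results extend to randomized bits by concavity, as in \cite[Proposition 4.2]{ky}, but this only gives \eqref{eq:mgl} with $Z(F|\bX)$ replaced by zero.

In this paper we prove \eqref{eq:mgl} for every antipodal bit, and we determine how far the two-moment method reaches at low noise. The results can be compared through the constant $\kappa$ in
\begin{equation}\label{eq:kappa}
Z(F|\bY)^2\ge\rho^2Z(F|\bX)^2+(1-\rho^2)\kappa^2 .
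\end{equation}
\begin{itemize}
\item For antipodal bits, \eqref{eq:kappa} holds with the sharp constant $\kappa=1$, which is \eqref{eq:mgl} (Theorem \ref{thm:main}). For these bits it extends to other channels (Theorem \ref{thm:channels}). It also implies the sharp Mrs.\ Gerber bound for a family of entropies that includes Shannon's (Theorem \ref{thm:entropies}).
\item As $b\to0$ we have $\psi_H^*(a,b)\sim2\cI(a)^2/b$, where $\cI$ is the Gaussian isoperimetric function (Theorem \ref{thm:max}). Hence the best constant that the two-moment method gives for balanced bits is $\kappa=\sqrt{2/\pi}=0.797\ldots$, and the method does not yield \eqref{eq:hel} for any $0<\rho<1$.
\item For all balanced bits, \eqref{eq:kappa} holds with $\kappa=0.878\ldots$ (Theorem \ref{thm:main}). We have not been able to reach $\kappa=1$ without symmetry.
\end{itemize}

The main idea is to add one coordinate to the cube and to replace the randomized bit by a deterministic function with values on the unit circle. The derivative of $Z$ then becomes a weighted energy of this function, and \eqref{eq:mgl} reduces to an $L^1$ Poincar\'e inequality for unit vectors. We prove the latter with the matrix rotation of Ben Efraim and Lust-Piquard \cite{bl}, measuring distance along the unitary group rather than along chords. Comparing antipodal points through a trace norm is the idea of \cite{ky}, and a Gaussian precursor is the rotation argument of Kindler and O'Donnell \cite{ko}. None of our proofs uses a computer.

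Section \ref{sec:de} develops the differential inequality and its consequences. Section \ref{sec:max} concerns $\psi_H^*$. The longer proofs are collected in Section \ref{sec:proofs}.

\textbf{Notation:} The point $\bx^{\oplus i}$ is $\bx$ with coordinate $i$ flipped, and $\sum_{\bx\sim\by}$ runs once over each edge of the cube. For $u:\HH^n\to\mathbb{R}^k$ we write
\[
\|\nabla u\|^2(\bx)=\frac14\sum_{i=1}^n\|u(\bx)-u(\bx^{\oplus i})\|^2 .
\]
The trace norm of a matrix is $\|\cdot\|_1$. The Goemans--Williamson constant \cite{gw} is
\[
\alpha=\min_{0<\vartheta\le\pi}\frac{2\vartheta}{\pi(1-\cos\vartheta)}=0.878\ldots
\]
Let $G$ be a standard Gaussian variable with density $\varphi$. For $a\in(-1,1)$, define $\tau_a$ by $\Pr(G\le\tau_a)=\frac{1+a}2$ and put $\cI(a)=2\varphi(\tau_a)$. Then $\cI(0)=\sqrt{2/\pi}$, $\cI'(a)=-\tau_a$, $\cI\,\cI''=-1$, and $\cI$ tends to zero at $\pm1$.

\section{The differential inequality}\label{sec:de}
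Let $\bY_t$ be the BSC output at correlation $\rho_t=e^{-2t}$. Whenever we differentiate, we assume that $|\E[F|\bX]|<1$. Set
\[
d_\bx=\E[F|\bY_t=\bx],\qquad s_\bx=\sqrt{1-d_\bx^2},\qquad z(\bx)=(d_\bx,s_\bx),\qquad r(t)=Z(F|\bY_t)=\E s_\bX .
\]
We start from the formula for the derivative and the two-point identity in \cite[Section III]{cgn}.

\begin{lemma}[\hspace{1sp}\cite{cgn}]\label{lem:der}
We have
\[
r'(t)=\frac1{2^n}\sum_{\bx\sim\by}(d_\bx-d_\by)\Big(\frac{d_\bx}{s_\bx}-\frac{d_\by}{s_\by}\Big)
=\frac1{2^n}\sum_{\bx\sim\by}\frac{\|z(\bx)-z(\by)\|^2}{2}\Big(\frac1{s_\bx}+\frac1{s_\by}\Big).
\]
\end{lemma}

Grouping the last sum by vertices gives
\begin{equation}\label{eq:energy}
r'(t)=2\,\E\left[\frac{\|\nabla z\|^2(\bX)}{s_\bX}\right].
\end{equation}
The following inequality takes the place of the induction on $n$.

\begin{thm}\label{thm:sphere}
Let $u:\HH^n\to\mathbb{R}^k$ satisfy $\|u(\bx)\|=1$ for all $\bx$. Then
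\begin{align}
\E\|\nabla u\|&\ge\frac1\pi\,\E\arccos\langle u(\bX),u(-\bX)\rangle,\label{eq:sa}\\
\E\|\nabla u\|&\ge\alpha\big(1-\|\E u\|^2\big).\label{eq:sb}
\end{align}
In particular, $\E\|\nabla u\|\ge1$ if $u$ is odd. Equality holds for $u(\bx)=(c_1x_1,\dots,c_nx_n)$ with $\sum_i c_i^2=1$.
\end{thm}
\begin{proof}
See Section \ref{sec:pf-sphere}.
\end{proof}

For $k=1$, the odd case is contained in \cite{dirx,ky}. We use the case $k=2$.

\begin{thm}\label{thm:main}
Let $F$ be a bit with $|\E[F|\bX]|<1$, and put
\[
\kappa(t)=\max\Big\{1-\frac1\pi\,\E\big|\arcsin d_\bX+\arcsin d_{-\bX}\big|,\ \ \alpha\big(1-(\E F)^2\big)\Big\}.
\]
Then, for all $t\ge0$,
\begin{equation}\label{eq:de}
r'(t)\ge\frac{2\big(\kappa(t)^2-r(t)^2\big)}{r(t)} .
\end{equation}
Consequently, for all $n$ and all $\rho\in[0,1]$:
\begin{enumerate}
\item every antipodal bit satisfies $1-Z(F|\bY)^2\le\rho^2\big(1-Z(F|\bX)^2\big)$;
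\item every bit satisfies \eqref{eq:kappa} with $\kappa=\alpha(1-(\E F)^2)$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $t$ and define a function from $\HH^{n+1}$ to the unit circle by
\begin{equation}\label{eq:lift}
u(x_0,\bx)=(d_\bx,\ x_0s_\bx).
\end{equation}
Its mean is $(\E F,0)$. With $\omega_\bx=\arcsin d_\bx$, we have
\[
\langle u(x_0,\bx),u(-x_0,-\bx)\rangle=d_\bx d_{-\bx}-s_\bx s_{-\bx}=-\cos(\omega_\bx+\omega_{-\bx}).
\]
The angle between these two vectors is therefore $\pi-|\omega_\bx+\omega_{-\bx}|$, and Theorem \ref{thm:sphere} gives $\E\|\nabla u\|\ge\kappa(t)$.

The new coordinate contributes $s_\bx^2$ to the squared gradient, so $\|\nabla u\|^2=s^2+\|\nabla z\|^2$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\kappa(t)^2\le\big(\E\|\nabla u\|\big)^2\le\E[s]\ \E\left[\frac{s^2+\|\nabla z\|^2}{s}\right]=r(t)\Big(r(t)+\frac{r'(t)}2\Big).
\]
This is \eqref{eq:de}.

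If $\kappa(t)\ge\kappa\ge0$ for all $t$, then \eqref{eq:de} shows that $e^{4t}(r(t)^2-\kappa^2)$ is nondecreasing, which is \eqref{eq:kappa}. We may always take $\kappa=\alpha(1-(\E F)^2)$. If $F$ is antipodal, then $d$ is odd at every time and we may take $\kappa=1$. The restrictions $|\E[F|\bX]|<1$ and $\rho>0$ are removed from the two conclusions by continuity, on replacing $\E[F|\bX]$ by $(1-\varepsilon)\E[F|\bX]$.
\end{proof}

\begin{rem}
Unlike \eqref{eq:hel}, the first conclusion can be applied repeatedly. Suppose that $F$ is antipodal and that $\bX$ passes through BSC layers of correlations $\rho_1,\dots,\rho_\ell$. Between layers, allow any doubly stochastic map of the cube that commutes with $\bx\mapsto-\bx$. The state stays uniform and the posterior mean of $F$ stays odd. Hence the final state $V$ satisfies $1-Z(F|V)^2\le\rho_1^2\cdots\rho_\ell^2$. No such processing does better than leaving the bit in one coordinate.
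\end{rem}

\subsection{Other channels and other entropies}
The lift \eqref{eq:lift} can also be combined with the Gram matrix argument of \cite{ky}.

\begin{thm}\label{thm:channels}
Let $\bY$ be obtained from $\bX$ through independent binary-input channels $W_1,\dots,W_n$ with finite output alphabets. Put $Z_i=\sum_y\sqrt{W_i(y|1)W_i(y|{-1})}$ and $\rho=\sqrt{1-\min_iZ_i^2}$. Then every antipodal bit satisfies \eqref{eq:mgl}.
\end{thm}
\begin{proof}
See Section \ref{sec:pf-channels}.
\end{proof}

For a random variable $A\in(0,1]$, define
\[
\Phi(x)=\E_A\left[\frac{1-\sqrt{1-Ax^2}}{A}\right],\qquad\text{so that}\qquad\Phi'(x)=x\,\E_A(1-Ax^2)^{-1/2}.
\]
This function is even, and it is continuous and strictly increasing on $[0,1]$.

\begin{thm}\label{thm:entropies}
Let $F$ be antipodal, let $\bY$ and $\rho$ be as in Theorem \ref{thm:channels}, and define $c\in[0,1]$ by $\E\,\Phi(\E[F|\bX])=\Phi(c)$. Then
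\[
\E\,\Phi(\E[F|\bY])\le\Phi(\rho c).
\]
For the BSC, every noisy dictator gives equality.
\end{thm}
\begin{proof}
See Section \ref{sec:pf-entropies}.
\end{proof}

\begin{rem}
Euler's integral for the hypergeometric function gives two examples. If $A\sim\mathrm{Beta}(1,\frac12)$, then $\Phi'=\operatorname{artanh}$, and for the BSC Theorem \ref{thm:entropies} is the antipodal case of \eqref{eq:shannon}. If $A\sim\mathrm{Beta}(1-\beta,\beta-\frac12)$ with $\frac12<\beta<1$, then $\Phi(x)=\frac{1-(1-x^2)^\beta}{2\beta}$.
\end{rem}

\subsection{A conjecture}
We expect that symmetry is not needed.

\begin{conj}\label{conj}
For the BSC, inequality \eqref{eq:mgl} holds for every balanced bit.
\end{conj}

By the proof of Theorem \ref{thm:main}, it would suffice to show that $\E\|\nabla u\|\ge1$ for every circle-valued $u$ with mean zero. For $u$ with values in $\{-1,1\}$ this is proved in \cite{dirx}.

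\section{The maximal element of $\Psi_H$}\label{sec:max}
We recall the class introduced in \cite{cgn}. Values at $b=0$ never enter its constraint, so we omit them.

\begin{definition}
The class $\Psi_H$ consists of the functions $\psi:(-1,1)\times(0,1]\to[0,\infty)$ that are even in $a$, vanish when $b\ge\sqrt{1-a^2}$, and satisfy
\begin{equation}\label{eq:constraint}
\psi\Big(\frac{a_1+a_2}2,\frac{b_1+b_2}2\Big)\le\frac{\psi(a_1,b_1)+\psi(a_2,b_2)}2
+\frac12\,\E\left[(U_1-U_2)\bigg(\frac{U_1}{\sqrt{1-U_1^2}}-\frac{U_2}{\sqrt{1-U_2^2}}\bigg)\right]
\end{equation}
for every random pair $(U_1,U_2)\in(-1,1)^2$ with at most five atoms. Here $a_j=\E U_j$ and $b_j=\E\sqrt{1-U_j^2}$.
\end{definition}

By \cite[Section III]{cgn}, the class has a pointwise maximal element $\psi_H^*$, and every $\psi\in\Psi_H$ satisfies
\begin{equation}\label{eq:cgn}
r'(t)\ge\psi(\E F,r(t))
\end{equation}
for all $n$, all $t\ge0$ and all bits with $|\E[F|\bX]|<1$.

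\begin{thm}\label{thm:max}
The function
\[
\psi_G(a,b)=\frac2b\max\Big\{\cI(a)^2-\frac2\pi b^2,\ 0\Big\}
\]
belongs to $\Psi_H$. Conversely, every $\psi\in\Psi_H$ satisfies $\limsup_{b\to0}b\,\psi(a,b)\le2\cI(a)^2$ for each $a\in(-1,1)$. Hence
\[
\lim_{b\to0}b\,\psi_H^*(a,b)=2\,\cI(a)^2 .
\]
\end{thm}
\begin{proof}
See Section \ref{sec:pf-max}.
\end{proof}

For a balanced Boolean function, integrating \eqref{eq:cgn} from $r(0)=0$ gives $r(t)\ge\ell_\psi(t)$, where
\[
\ell_\psi(t)=\sup\Big\{x\in[0,1):\ \int_0^x\frac{db}{\psi(0,b)}\le t\Big\}.
\]
This is the bound that the two-moment method produces.

\begin{cor}\label{cor:barrier}
Let $\psi\in\Psi_H$, with $\psi(0,\cdot)$ measurable. Then $\ell_\psi(t)<\sqrt{1-\rho_t^2}$ for every $t>0$, and
\[
\limsup_{t\to0}\frac{\ell_\psi(t)}{\sqrt{1-\rho_t^2}}\le\sqrt{\frac2\pi}.
\]
The last bound is attained by $\psi_G$.
\end{cor}
\begin{proof}
Applying \eqref{eq:cgn} to a noisy dictator gives $\psi(0,b)\le2(1-b^2)/b$ for all $b$. By Theorem \ref{thm:max} we also have $\psi(0,b)\le(4/\pi+o(1))/b$, so the first bound is strict for all small $b$. Therefore
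\[
\int_0^x\frac{db}{\psi(0,b)}\ \ge\ -\frac14\ln(1-x^2)+e(x),
\]
where $e$ is nondecreasing and positive on $(0,1)$. The first term on the right equals $t$ at $x=\sqrt{1-\rho_t^2}$, which gives the strict inequality.

As $x\to0$ the integral is at least $(\pi/8-o(1))x^2$, while $1-\rho_t^2\sim4t$. This gives the bound on the limit. Finally, $\psi_G(0,b)=\frac4\pi(1-b^2)/b$, so $\ell_{\psi_G}(t)^2=1-\rho_t^{4/\pi}$.
\end{proof}

\begin{rem}
Since $\alpha^2>2/\pi$, the right-hand side of \eqref{eq:de} exceeds $\psi_H^*(0,r(t))$ for every balanced bit, antipodal or not, once $r(t)$ is below an absolute constant.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sphere}}\label{sec:pf-sphere}

\subsubsection{Step 1: Passing to matrices}
Choose Hermitian $m\times m$ matrices $\gamma_1,\dots,\gamma_k$ that anticommute and square to the identity; suitable tensor products of Pauli matrices will do. For $v\in\mathbb{R}^k$ put $\gamma(v)=\sum_jv_j\gamma_j$, so that
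\begin{equation}\label{eq:cliff}
\gamma(v)\gamma(w)+\gamma(w)\gamma(v)=2\langle v,w\rangle I .
\end{equation}
We work on the space of functions $h:\HH^n\to\mathbb{C}^m$, of dimension $N=m2^n$. Define
\[
(Uh)(\bx)=\gamma(u(\bx))h(\bx),\qquad(\sigma_jh)(\bx)=h(\bx^{\oplus j}),\qquad L=\sum_{j=1}^n\frac{I-\sigma_j}2 .
\]
The matrix $U$ is Hermitian and unitary.

In the block row of $LU-UL$ indexed by $\bx$, the only blocks that can be nonzero are $\frac12\gamma(u(\bx)-u(\bx^{\oplus j}))$, in the columns $\bx^{\oplus j}$. By \eqref{eq:cliff}, this block row $R$ satisfies $RR^*=\|\nabla u\|^2(\bx)I$, so its trace norm is $m\|\nabla u\|(\bx)$. The triangle inequality gives
\begin{equation}\label{eq:comm}
\|LU-UL\|_1\le N\,\E\|\nabla u\| .
\end{equation}

\subsubsection{Step 2: A path of unitary matrices}
Let $V(\theta)=Ue^{i\theta L}Ue^{-i\theta L}$. Then $V(0)=I$ and
\[
V'(\theta)=iUe^{i\theta L}(LU-UL)e^{-i\theta L}.
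\]
The family $V$ is analytic, and it is unitary for real $\theta$. Its eigenvalues and eigenprojections can therefore be chosen analytic along the real line \cite[Chapter II, Theorem 1.10]{kato}. Write $V=\sum_je^{i\vartheta_j}P_j$, where the $P_j$ are mutually orthogonal projections of constant ranks $m_j$, and $\vartheta_j(0)=0$.

Differentiating $P_l^2=P_l$ shows that $P_jP_l'P_j=0$ for all $j$ and $l$. Hence $\tr(P_jV'V^*)=im_j\vartheta_j'$, and
\[
\sum_jm_j|\vartheta_j'|=\sum_j|\tr(P_jV'V^*)|\le\|V'\|_1=\|LU-UL\|_1 .
\]
Integrating and using \eqref{eq:comm}, we obtain
\begin{equation}\label{eq:length}
\frac1N\sum_jm_j|\vartheta_j(\theta)|\le\theta\,\E\|\nabla u\|,\qquad\theta\ge0 .
\end{equation}

\subsubsection{Step 3: Evaluating the path at $\pi$ and $\pi/2$}
We have
\[
e^{i\theta L}=\prod_{j=1}^n\Big(\frac{1+e^{i\theta}}2I+\frac{1-e^{i\theta}}2\sigma_j\Big).
\]
At $\theta=\pi$ this is the map $h(\bx)\mapsto h(-\bx)$. Thus $V(\pi)$ is block diagonal, with blocks $\gamma(u(\bx))\gamma(u(-\bx))$. By \eqref{eq:cliff}, every eigenvalue of such a block has real part $\langle u(\bx),u(-\bx)\rangle$. Since $|\vartheta|\ge\arccos(\cos\vartheta)$, inequality \eqref{eq:length} gives \eqref{eq:sa}.

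At $\theta=\pi/2$, every block of $e^{i\theta L}$ is a scalar of modulus $2^{-n/2}$ times the identity. Therefore
\[
\frac1N\sum_jm_je^{i\vartheta_j(\pi/2)}=\frac1N\tr V(\pi/2)=\frac1{4^n}\sum_{\bx,\by}\langle u(\bx),u(\by)\rangle=\|\E u\|^2 .
\]
Every real $\vartheta$ satisfies $|\vartheta|\ge\frac\pi2\alpha(1-\cos\vartheta)$. Inserting this into \eqref{eq:length} gives \eqref{eq:sb}. \qed

\subsection{Proof of Theorem \ref{thm:channels}}\label{sec:pf-channels}
Let $\zeta=\min_iZ_i=\sqrt{1-\rho^2}$. Add an independent uniform coordinate $X_0$, observed as $Y_0$ through a BSC of correlation $\rho$, and set $Z_0=\zeta$. With $d_\bx=\E[F|\bX=\bx]$ and $s_\bx=\sqrt{1-d_\bx^2}$, write the lift \eqref{eq:lift} as $u=d_\bx+ix_0s_\bx$. This is an odd function of modulus one on $\HH^{n+1}$. We first show that
\begin{equation}\label{eq:circle}
\E\sqrt{1-|\E[u|Y_0,\bY]|^2}\ge\zeta .
\end{equation}
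The proof of \eqref{eq:circle} is that of \cite{ky}, with complex phases in place of signs.

\subsubsection{Step 1: The Gram matrix}
Let $N=2^{n+1}$, let $W$ be the product of the $n+1$ channels, and let $D=\operatorname{diag}(u)$. For each output $y$ of $W$, let $v_y$ be the vector with entries $\sqrt{W(y|\cdot)}$. Then
\[
K:=\sum_yv_yv_y^*=\bigotimes_{j=0}^n\begin{pmatrix}1&Z_j\\Z_j&1\end{pmatrix},\qquad\|v_y\|^2=N\Pr(y),\qquad v_y^*Dv_y=N\Pr(y)\,\E[u|y].
\]
Vectors $v,w$ of equal length satisfy $\|vv^*-ww^*\|_1=2\sqrt{\|v\|^4-|v^*w|^2}$. Taking $v=v_y$ and $w=Dv_y$, and summing over $y$, we get
\begin{equation}\label{eq:gram}
\|K-DKD^*\|_1\le2N\,\E\sqrt{1-|\E[u|Y_0,\bY]|^2}.
\end{equation}
The matrix $\operatorname{diag}(x_j)$ commutes with $D$, and conjugation by it replaces $Z_j$ by $-Z_j$ in $K$. The left-hand side of \eqref{eq:gram} is thus even and convex in each $Z_j$. To bound it from below, we may replace every $Z_j$ by $\zeta$.

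\subsubsection{Step 2: Comparing the even and odd spectra}
After this replacement, $K$ has the eigenvalue $\lambda_l=(1+\zeta)^{n+1-l}(1-\zeta)^l$ on the Walsh functions of degree $l$. The matrix $D$ exchanges even and odd functions. On the even functions, therefore, $K$ has the eigenvalues with $l$ even and $DKD^*$ has those with $l$ odd.

The trace distance between two Hermitian matrices is at least the $\ell^1$ distance between their ordered lists of eigenvalues; see \cite[Lemma 2.2]{ky}. Counting the eigenvalues above each threshold, we find that this $\ell^1$ distance is
\[
\sum_{l=0}^n(\lambda_l-\lambda_{l+1})\bigg|\sum_{j=0}^l(-1)^j\binom{n+1}j\bigg|
=\sum_{l=0}^n2\zeta(1+\zeta)^{n-l}(1-\zeta)^l\binom nl=N\zeta .
\]
The odd functions contribute the same amount. So $\|K-DKD^*\|_1\ge2N\zeta$, and \eqref{eq:circle} follows.

\subsubsection{Step 3: Removing the added coordinate}
Let $g=\E[F|\bY]$ and $\bar s=\E[s_\bX|\bY]$. Then $\E[u|Y_0,\bY]=g+i\rho Y_0\bar s$. By \eqref{eq:circle}, the variable $Q=\sqrt{1-g^2-\rho^2\bar s^2}$ has mean at least $\zeta$. Convexity of the Euclidean norm now gives
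\[
Z(F|\bY)=\E\sqrt{Q^2+\rho^2\bar s^2}\ge\sqrt{(\E Q)^2+\rho^2(\E\bar s)^2}\ge\sqrt{1-\rho^2+\rho^2Z(F|\bX)^2},
\]
which is \eqref{eq:mgl}. \qed

\subsection{Proof of Theorem \ref{thm:entropies}}\label{sec:pf-entropies}
Put $d=\E[F|\bX]$ and $g=\E[F|\bY]$, and define
\[
k_A(x)=\sqrt{1-Ax^2},\qquad b_A=k_A(c),\qquad M(b)=\sqrt{1-\rho^2+\rho^2b^2}.
\]
The function $M$ is convex and $M(b_A)=k_A(\rho c)$. For each fixed $A$, Theorem \ref{thm:channels} applied to the antipodal bit with posterior mean $\sqrt A\,d$ gives $\E k_A(g)\ge M(\E k_A(d))$.

If $c=1$, then $|d|=1$ everywhere and the claim follows at once. Let $c<1$. Bound $M$ from below by its tangent at $b_A$, divide by $A$, and average over $A$. This gives
\begin{equation}\label{eq:tangent}
\Phi(\rho c)-\E\,\Phi(g)\ge\E_\bX\E_A\left[M'(b_A)\,\frac{k_A(d)-b_A}{A}\right].
\end{equation}
For each $x\in[-1,1]$,
\[
\frac{k_A(x)-b_A}A=\frac1{b_A}\cdot\frac{c^2-x^2}{1+k_A(x)/b_A}.
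\]
The derivative of $(1-Ax^2)/(1-Ac^2)$ in $A$ has the sign of $c^2-x^2$. Hence the last fraction is nonincreasing in $A$, whichever sign $c^2-x^2$ has. The slope $M'(b_A)$ is also nonincreasing in $A$.

Apply Chebyshev's association inequality to the law of $A$ tilted by $1/b_A$. With $\overline M=\E_A[M'(b_A)/b_A]\big/\E_A[1/b_A]$, which does not depend on $x$, we get
\[
\E_A\left[M'(b_A)\,\frac{k_A(x)-b_A}{A}\right]\ge\overline M\ \E_A\left[\frac{k_A(x)-b_A}{A}\right]=\overline M\big(\Phi(c)-\Phi(x)\big).
\]
At $x=d$, the right-hand side has mean zero by the choice of $c$. Thus the right-hand side of \eqref{eq:tangent} is nonnegative. For a noisy dictator on the BSC we have $|d|=c$ and $|g|=\rho c$, so equality holds. \qed

\subsection{Proof of Theorem \ref{thm:max}}\label{sec:pf-max}
Consider the following condition on a function $B:(-1,1)\to[0,\infty)$:
\begin{equation}\label{eq:bobkov}
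B(a)\le\frac12\sum_{j=1}^2\sqrt{B(a_j)^2+h^2}\quad\text{for all }a_1,a_2,\qquad\text{where } a=\frac{a_1+a_2}2,\quad h=\frac{a_1-a_2}2 .
\end{equation}
Bobkov \cite{bobkov} proved that $B=\cI$ satisfies it. We show that \eqref{eq:constraint} turns into \eqref{eq:bobkov} as $b\to0$.

\subsubsection{Step 1: $\psi_G$ belongs to $\Psi_H$}
The function $q(a)=\frac2\pi(1-a^2)-\cI(a)^2$ has $q(0)=q'(0)=q(1^-)=0$ and $q''(a)=2-\frac4\pi-2\tau_a^2$. It is first convex and then concave on $[0,1)$, so $q\ge0$. Hence $\psi_G$ vanishes when $b^2\ge1-a^2$. It is also nonnegative and even in $a$.

Write $S_j=\sqrt{1-U_j^2}$. By the two-point identity in Lemma \ref{lem:der} and the Cauchy--Schwarz inequality, the last term of \eqref{eq:constraint} is at least
\[
\E\left[\frac{(U_1-U_2)^2}4\Big(\frac1{S_1}+\frac1{S_2}\Big)\right]\ge h^2\Big(\frac1{b_1}+\frac1{b_2}\Big).
\]
With $b=(b_1+b_2)/2$, the Cauchy--Schwarz inequality and \eqref{eq:bobkov} give
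\[
\sum_{j=1}^2\frac{\cI(a_j)^2+h^2}{b_j}\ge\frac1{2b}\bigg(\sum_{j=1}^2\sqrt{\cI(a_j)^2+h^2}\bigg)^2\ge\frac{2\cI(a)^2}b .
\]
So $2\cI(a)^2/b$ satisfies \eqref{eq:constraint}. Subtracting a multiple of $b$ preserves \eqref{eq:constraint}, and so does taking the maximum with zero. Thus $\psi_G\in\Psi_H$.

\subsubsection{Step 2: A crude upper bound}
Fix $\psi\in\Psi_H$ and define $B\ge0$ by
\[
2B(a)^2=\limsup_{b\to0}b\,\psi(a,b).
\]
We claim that $B\le\frac\pi2\cI$.

Fix $a$ and let $T_n=n^{-1/2}\sum_iX_i$. For $\lambda\ge0$, define the continuous functions $\mu_n(\lambda)$ and $\mu(\lambda)$ by
\[
\E\tanh(\lambda T_n+\mu_n(\lambda))=a=\E\tanh(\lambda G+\mu(\lambda)).
\]
By the central limit theorem and strict monotonicity in $\mu$, we have $\mu_n(\lambda_n)\to\mu(\lambda)$ whenever $\lambda_n\to\lambda$.

As $\lambda\to\infty$, $\E\tanh(\lambda(G+\tau))\to2\Pr(G\le\tau)-1$ for every $\tau$, and therefore $\mu(\lambda)/\lambda\to\tau_a$. So for every integrable $k$,
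\begin{equation}\label{eq:gauss}
\lambda\,\E\,k(\lambda G+\mu(\lambda))=\int k(v)\,\varphi\Big(\frac{v-\mu(\lambda)}\lambda\Big)dv\ \longrightarrow\ \frac{\cI(a)}2\int k(v)\,dv .
\end{equation}
In particular, the positive continuous function $\beta(\lambda)=\E\sech(\lambda G+\mu(\lambda))$ satisfies $\lambda\beta(\lambda)\to\frac\pi2\cI(a)$.

Given $0<b<\sqrt{1-a^2}$, choose $\Lambda$ with $\beta(\Lambda)<b$. For large $n$, the intermediate value theorem gives $\lambda_n\in(0,\Lambda)$ such that the bit with posterior mean $\tanh(\lambda_nT_n+\mu_n(\lambda_n))$ has $r(0)=b$. By Lemma \ref{lem:der} and the identity
\[
(\tanh v-\tanh w)(\sinh v-\sinh w)=(\sech v+\sech w)(\cosh(v-w)-1),
\]
this bit has $r'(0)=nb\big(\cosh(2\lambda_n/\sqrt n)-1\big)$.

Apply \eqref{eq:cgn} and pass to a subsequence along which $\lambda_n$ converges. We obtain
\[
b\,\psi(a,b)\le2\big(\lambda\beta(\lambda)\big)^2\qquad\text{for some $\lambda$ with }\beta(\lambda)=b .
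\]
As $b\to0$ such a $\lambda$ tends to infinity, and the claim follows.

\subsubsection{Step 3: $B$ satisfies Bobkov's inequality}
Fix $a_1>a_2$ in $(-1,1)$, and positive numbers $w_1,w_2$ with $w_1+w_2=2$. For small $\varepsilon>0$ put
\[
u_1=\sqrt{1-w_1^2\varepsilon^2},\qquad u_2=-\sqrt{1-w_2^2\varepsilon^2},\qquad v=\sqrt{1-\varepsilon^4}.
\]
Let $(U_1,U_2)$ take the values $(u_1,u_2)$, $(v,v)$ and $(-v,-v)$ with probabilities $p_0$, $p_+$ and $p_-$, where
\[
p_0=\frac{2h}{u_1-u_2},\qquad p_++p_-=1-p_0,\qquad(p_+-p_-)v=a_1-p_0u_1 .
\]
As $\varepsilon\to0$, we have $p_0\to h$ and $p_\pm\to(1-h\pm a)/2$. These limits are positive because $|a|+h=\max_j|a_j|<1$. So for small $\varepsilon$ this is a probability law, and its means are exactly $a_1$ and $a_2$.

Its other two moments are $b_j=p_0w_j\varepsilon+(1-p_0)\varepsilon^2$. Their average $b$ is continuous in $\varepsilon$ and asymptotic to $h\varepsilon$. Thus $b$ takes every sufficiently small positive value, and $b_j/b\to w_j$. The last term of \eqref{eq:constraint} equals
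\[
h\Big(\frac{u_1}{w_1\varepsilon}-\frac{u_2}{w_2\varepsilon}\Big)=\frac{h^2+o(1)}b\Big(\frac1{w_1}+\frac1{w_2}\Big).
\]
Multiplying \eqref{eq:constraint} by $b$ and taking upper limits gives
\[
2B(a)^2\le\sum_{j=1}^2\frac{B(a_j)^2+h^2}{w_j}.
\]
Choosing $w_j$ proportional to $\sqrt{B(a_j)^2+h^2}$ yields \eqref{eq:bobkov}.

\subsubsection{Step 4: $B\le\cI$}
As in \cite{bobkov}, inequality \eqref{eq:bobkov} tensorizes. For every $g:\HH^n\to(-1,1)$,
\begin{equation}\label{eq:tensor}
B(\E g)\le\E\sqrt{B(g)^2+\|\nabla g\|^2}.
\end{equation}
Indeed, let $g_1,g_2$ be the restrictions of $g$ to $x_n=\pm1$, with means $a_1,a_2$. Convexity of the Euclidean norm and the induction hypothesis give
\[
\E\sqrt{B(g_j)^2+\|\nabla g_j\|^2+\tfrac14(g_1-g_2)^2}\ge\sqrt{B(a_j)^2+h^2}.
\]
Averaging over $j$ and using \eqref{eq:bobkov} proves \eqref{eq:tensor}. No regularity of $B$ is needed.

Take $g=\tanh(\lambda T_n+\mu_n(\lambda))$, whose mean is exactly $a$. By \eqref{eq:tensor} and Step 2, $B(a)\le\frac\pi2\E\,\cI(g)+\E\|\nabla g\|$. For fixed $\lambda$, we have $\|\nabla g\|=\lambda\sech^2(\lambda T_n+\mu_n(\lambda))+O(n^{-1/2})$ uniformly on the cube. Letting $n\to\infty$,
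\[
B(a)\le\frac\pi2\,\E\,\cI\big(\tanh(\lambda G+\mu(\lambda))\big)+\lambda\,\E\sech^2(\lambda G+\mu(\lambda)).
\]
As $\lambda\to\infty$, the first term tends to zero by bounded convergence, and the second tends to $\cI(a)$ by \eqref{eq:gauss}. Hence $B\le\cI$. Since $\psi_H^*\ge\psi_G$, the stated limit follows. \qed

\section{Discussion and Conclusion}
For antipodal bits, the Bhattacharyya parameter grows at least as fast as that of a noisy dictator with the same current value. The differential inequality sought in \cite{cgn} is therefore true on this class, where it implies both \eqref{eq:hel} and \eqref{eq:shannon}. It cannot be certified by any member of $\Psi_H$, in contrast with the Shannon case \cite{cgj}.

The three-atom law in the proof of Theorem \ref{thm:max} suggests what the two moments lose: they do not record on which side of zero the uncertain posteriors lie. The inductions that do reach the sharp Boolean bounds \cite{dirx,oai2} treat the two sides differently. Conjecture \ref{conj} asks for the sharp bound for randomized bits without symmetry. For them, the best constant $\kappa$ in \eqref{eq:kappa} is now known to lie between $0.878$ and $1$.

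\begin{thebibliography}{99}
\bibitem{abcjn} V.~Anantharam, A.~Bogdanov, A.~Chakrabarti, T.~S. Jayram, and C.~Nair, ``A conjecture regarding optimality of the dictator function under Hellinger distance,'' in \emph{Information Theory and Applications Workshop}, 2017.
\bibitem{ck} T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4515--4525, 2014.
\bibitem{cgj} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.
\bibitem{kt} V.~K. Ky and T.~Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.
\bibitem{mb} H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: A proof of the Courtade--Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.
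\bibitem{oai1} OpenAI, ``Sharp binary-information contraction on the discrete cube,'' preprint, \url{github.com/openai/math}, Sept. 2026.
\bibitem{ks} D.~Kramer and M.~Saglam, ``On the most informative Boolean function under noise,'' arXiv:2611.05430, 2026.
\bibitem{dirx} P.~Durcik, P.~Ivanisvili, J.~Roos, and X.~Xie, ``Sharp isoperimetric inequalities on the Hamming cube II: The critical exponent,'' arXiv:2602.20462, 2026.
\bibitem{kp} J.~Kahn and J.~Park, ``An isoperimetric inequality for the Hamming cube and some consequences,'' \emph{Proc. Amer. Math. Soc.}, vol.~148, pp.~4213--4224, 2020.
\bibitem{oai2} OpenAI, ``Hellinger contraction with arbitrary Boolean output bias,'' preprint, \url{github.com/openai/math}, Sept. 2026.
\bibitem{yu} L.~Yu, ``Noise stability on the hypercube: Order $7/8$,'' arXiv:2611.00868, 2026.
\bibitem{ky} V.~K. Ky, ``The Hellinger conjecture for antipodal Boolean functions,'' arXiv:2610.10618, 2026.
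\bibitem{wz} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.
\bibitem{cgn} Z.~Chen, A.~Gohari, and C.~Nair, ``A differential equation approach to the most-informative Boolean function conjecture,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025.
\bibitem{ku} S.~B. Korada and R.~L. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, pp.~1751--1768, 2010.
\bibitem{bl} L.~Ben Efraim and F.~Lust-Piquard, ``Poincar\'e type inequalities on the discrete cube and in the CAR algebra,'' \emph{Probab. Theory Related Fields}, vol.~141, pp.~569--602, 2008.
\bibitem{ko} G.~Kindler and R.~O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2012.
\bibitem{gw} M.~X. Goemans and D.~P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, no.~6, pp.~1115--1145, 1995.
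\bibitem{kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.
\bibitem{bobkov} S.~G. Bobkov, ``An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space,'' \emph{Ann. Probab.}, vol.~25, no.~1, pp.~206--214, 1997.
\end{thebibliography}

\end{document}
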